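\documentclass[journal,onecolumn,10pt,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\def\TT{\mathbb{T}}
\def\RN{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\ZN{\mathbb{Z}}
\def\C{\mathcal{C}}
\def\U{\mathcal{U}}
\def\Og{\mathcal{O}}
\def\d{\mathrm{d}}
\def\eps{\varepsilon}
\def\sharpP{\#\mathrm{P}}

\begin{document}

\title{Analytic Differential-Algebraic Equations of Finite Index Are Locally Turing Computable Exactly on a Polyhedron of Input Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear differential-algebraic equations (DAEs) of index at least two can turn a computable input into a non-computable solution. This paper determines when nonlinear DAEs do so. We consider DAEs of finite differentiation index whose underlying ordinary differential equation is real analytic, has computable Taylor coefficients, and is defined for all values of the input derivatives. Time intervals are short and inputs start from rest. The output is the full solution or, if small inputs cause no escape, any computable analytic function of it. Let the $i$th input be bounded in the H\"older space of computable order $\gamma_i>0$. We construct integers $a_i$ and $b_{ij}$ such that the output is Turing computable from the input if and only if
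$\rho=\min_{i,j}\{\gamma_i-a_i,\ \gamma_i+\gamma_j-b_{ij}\}$
is positive. If $\rho\le0$, some computable input produces a non-computable output value at a rational time. If $\rho>0$ and every input affects the output, then $\rho$ is the optimal order of convergence of deterministic methods that sample the input. For $\rho>0$ and polynomial-time data, computing the output is either possible in polynomial time or $\sharpP$-complete, according to an explicit criterion.
\end{abstract}

\begin{IEEEkeywords}
Nonlinear differential-algebraic equations, Turing computability, Lie brackets, order of convergence, computational complexity
\end{IEEEkeywords}

\section{Introduction}

We study initial value problems for \emph{nonlinear differential-algebraic equations (DAEs)}
\begin{equation}\label{eq:DAE}
\begin{split}
F\big(x(t),x'(t),u(t)\big)&=0,\qquad y(t)=h\big(x(t)\big),\qquad t\in\TT=[0,T],\\
\text{with}\qquad x(0)&=x_0 .
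\end{split}
\end{equation}
The solution $x$ takes values in an open set $\Omega\subset\RN^n$, the \emph{input} $u$ has $m$ components, and the \emph{output} $y$ is the part of the solution that one wants to know. Constrained mechanical systems and nonlinear circuits are modeled in this way \cite{KM}. A digital simulation receives approximations of $u$ and should return $y$ with a guaranteed error. Whether this is possible is understood in two cases.

\emph{a) Ordinary differential equations (ODEs):} If \eqref{eq:DAE} reads $x'=f(x,u)$ with smooth computable $f$, then computable data give a computable solution \cite{GZ}.

\emph{b) Linear DAEs with constant coefficients:} Boche, Pohl, Poor and Fitzek \cite{BPPF} showed that a linear DAE of index $\iota\ge2$ has a computable input of class $\C^{\iota-1}$ whose solution is non-computable at a computable time. The cause is that the solution contains the $(\iota-1)$th derivative of the input, and differentiation does not preserve computability \cite{Myhill,PER}. (For index one no derivative occurs, and the solution is computable.)

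Nonlinear equations are discussed in \cite{BPPF} through their linearizations and through linear special cases. This leaves the following problem.

\begin{question}\label{q:main}
Given a nonlinear DAE, exactly how smooth must its inputs be for the output to be Turing computable, and what does the computation then cost?
\end{question}

Linearization does not answer it. For a pendulum with a moving pivot, every linearization along a smooth motion gives the position of the bob as a bounded function of the pivot height in the maximum norm. We will see that a computable, continuously differentiable pivot motion can nevertheless produce a non-computable position.

We answer Question~\ref{q:main} on short time intervals for analytic DAEs of finite differentiation index. The precise hypotheses are (A1)--(A3) in Section~\ref{sec:assumptions}. We attach to \eqref{eq:DAE} non-negative integers $a_i$ and $b_{ij}=b_{ji}$ and put
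\begin{equation}\label{eq:rho}
\rho(\gamma)=\min_{1\le i,j\le m}\big\{\gamma_i-a_i,\ \ \gamma_i+\gamma_j-b_{ij}\big\}.
\end{equation}
Suppose that $u_i$ starts from rest and lies in the unit ball of $\C^{\gamma_i}$, with computable $\gamma_i>0$. We prove three statements.
\begin{enumerate}
\item The output is computable from the input exactly when $\gamma$ lies in the open polyhedron $\{\rho>0\}$. On its boundary and outside, a single computable input produces a non-computable output value (Theorem~\ref{thm:main}).
\item Inside the polyhedron, and if every input affects the output, the least error achievable from $N$ input samples lies between $cN^{-\rho}$ and $C_\eps N^{-\rho+\eps}$ for every $\eps>0$ (Theorem~\ref{thm:order}).
\item Inside the polyhedron, and for polynomial-time data, the output is computable in polynomial time if the system has no memory of its input. Otherwise its computation is $\sharpP$-complete (Theorem~\ref{thm:complexity}).
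\end{enumerate}
The $a_i$ are visible in linearizations, whereas the $b_{ij}$ describe resonances between two inputs. Interactions of three or more inputs never impose a further condition.

Several ingredients come from earlier work. Removing input derivatives by straightening commuting vector fields is due to Freedman and Willems \cite{FW} and, for general orders, to Delaleau and Respondek \cite{DR}. The bracket identity in Lemma~\ref{lem:slide} underlies the generalized Legendre--Clebsch conditions \cite{Krener}; see \cite{BM} for the role of such brackets in controllability. For $x'=\sum_i g_i(x)u_i'$, continuity in the input is known for commuting fields \cite{Sussmann} and for H\"older exponents above $1/2$ \cite{Young,Lyons}. Drifts caused by fast oscillations appear in \cite{KJ,BR} and in an example concerning the perturbation index \cite{HLR}. Optimal orders for ODEs are studied in \cite{Kacewicz}. Integration is $\sharpP$-complete \cite{Friedman,Ko}, Lipschitz ODEs are PSPACE-complete \cite{Kawamura}, and further complexity results for linear systems and ODEs are in \cite{BP,FWBK}. Our contribution is a necessary and sufficient criterion for arbitrary index and unequal input smoothness, together with the resulting order and complexity.

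Sections~\ref{sec:notation} and \ref{sec:comp} fix notation and notions of computability. Section~\ref{sec:DAE} defines $a_i$ and $b_{ij}$, derives a canonical form, and gives examples. Section~\ref{sec:main} proves the computability criterion, and Section~\ref{sec:ext} treats order and complexity. The construction behind the negative result is carried out in Section~\ref{sec:proof}.

\section{General Notation}\label{sec:notation}

Throughout, $0<T\le1$. For $\gamma=r+\alpha$ with an integer $r\ge0$ and $0\le\alpha<1$, the space $\C^\gamma(\TT)$ consists of the $r$ times continuously differentiable functions with finite norm
\[
\|u\|_\gamma=\sum_{k=0}^{r}\|u^{(k)}\|_\infty+\sup_{t\ne\tau}\frac{|u^{(r)}(t)-u^{(r)}(\tau)|}{|t-\tau|^\alpha}.
\]
The last term is omitted if $\alpha=0$. The subspace $\C_0^\gamma$ is defined by $u^{(k)}(0)=0$ for $k\le r$, and its elements are extended by zero to $t<0$. For $\gamma=(\gamma_1,\dots,\gamma_m)$ we put $\|u\|_\gamma=\max_i\|u_i\|_{\gamma_i}$ and
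\[
\U_\gamma=\big\{u:\TT\to\RN^m\ :\ u_i\in\C_0^{\gamma_i},\ \|u\|_\gamma\le1\big\}.
\]
A \emph{test input} is a $\C^\infty$ function on $[0,1]$ that vanishes near $0$, restricted to $\TT$ when needed.

We use the standard estimates
\begin{equation}\label{eq:interp}
\|u\|_\beta\le C\,T^{\gamma-\beta}\|u\|_\gamma,\qquad
\|u\|_\beta\le C_T\,\|u\|_\infty^{1-\beta/\gamma}\|u\|_\gamma^{\beta/\gamma}
\end{equation}
for scalar $u\in\C_0^\gamma$ and $0\le\beta<\gamma$, where $C$ does not depend on $T$. If $\varphi$ is smooth with compact support in $(0,1)$, then sums of bumps $\eta^\gamma\varphi((t-t_c)/\eta)$ over non-overlapping cells $[t_c,t_c+\eta]$ are bounded in $\C^\gamma$, uniformly in $\eta\le1$ and in the number of cells.

For $\beta<1$ the norm $\|\cdot\|_\beta$ is submultiplicative. If $1/2<\alpha\le1$, $0<\beta\le1/2$ and $\alpha+\beta>1$, then Young's inequality \cite{Young} gives, on any interval $I$ of length $|I|\le1$,
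\begin{equation}\label{eq:Young}
\Big\|\int_{\min I}^{\,\cdot}G\,\d w\Big\|_{1/2}\le C\,|I|^{\alpha-1/2}\,\|G\|_\beta\,\|w\|_\alpha .
\end{equation}

\section{Computability Analysis}\label{sec:comp}

\subsection{Computable numbers, functions and operators}

We use the standard notions of \cite{PER,Ko}. A real number is \emph{computable} if a Turing machine produces, for each $M$, a rational approximation with error at most $2^{-M}$. A continuous function on $\TT$ is computable if the same holds in the maximum norm with rational polygons. For a computable sequence, one machine must work for all its members. An operator $S$ on a set of continuous functions is \emph{Turing computable} if one machine produces such approximations of $S(u)$ from any oracle for approximations of $u$. It then maps computable sequences to computable sequences, which is the Banach--Mazur property.

A function is \emph{polynomial-time computable} if it can be evaluated to precision $2^{-M}$ in time polynomial in $M$. The class $\sharpP$ consists of the functions that count the witnesses of a polynomial-time relation. A real function is \emph{$\sharpP$-hard} if every function in $\sharpP$ can be computed in polynomial time from approximations of its values.

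\subsection{Effective analytic germs}

An analytic germ at the origin is \emph{effective} if its Taylor coefficients form a computable sequence. It is \emph{polynomially effective} if coefficients of degree $k$ can be computed to precision $2^{-M}$ in time polynomial in $k+M$. Both classes are closed under sums, products, derivatives, composition, inversion of local diffeomorphisms, and formation of local flows. Such germs define computable, respectively polynomial-time computable, functions on a small polydisc. The same holds for compact pieces of trajectories of the corresponding ODEs that start at the origin; see \cite{PER,Mueller,KST}.

\section{Nonlinear DAEs}\label{sec:DAE}

\subsection{Assumptions}\label{sec:assumptions}

The following hypotheses are in force throughout.
\begin{itemize}
\item[(A1)] There are $s\ge1$ and a real analytic map $f:\Omega\times\RN^{m(s+1)}\to\RN^n$ such that, for every test input and on every interval starting at $0$, the smooth solutions of \eqref{eq:DAE} are exactly the solutions of
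\begin{equation}\label{eq:ODE}
x'=f\big(x,u,u',\dots,u^{(s)}\big),\qquad x(0)=x_0 .
\end{equation}
\item[(A2)] The map $h$ is real analytic on $\Omega$. The germs of $f$ at $(x_0,0)$ and of $h$ at $x_0$ are effective.
\item[(A3)] Either $h(x)=x$, or there is $r_0>0$ such that, for $T\le r_0$, every test input with $\|u\|_\infty\le r_0$ has a solution on $\TT$.
\end{itemize}
Condition (A1) expresses that the differentiation index is finite, with underlying ODE \eqref{eq:ODE} \cite{CG,KM}. Explicit dependence on time, and hence a non-zero polynomial reference input, can be included by adding $t$ to the state.

\subsection{The integers $a_i$ and $b_{ij}$}

After a translation, \eqref{eq:ODE} is an \emph{explicit system}
\[
z'=f\big(z,u,\dots,u^{(s)}\big),\qquad y=h\big(z,u,\dots,u^{(s)}\big),\qquad z(0)=0,
\]
with $f$ and $h$ analytic near the origin. Introduce a variable $u_{i,k}$ for each derivative $u_i^{(k)}$, $k\ge0$. Let $\Og$ be the ring of analytic germs at the origin in $z$ and finitely many $u_{i,k}$. On $\Og$ we have the total time derivative
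\[
D=f\cdot\partial_z+\sum_{i,k}u_{i,k+1}\frac{\partial}{\partial u_{i,k}} .
\]
Define vector fields $X_{i,k}$ for all $k\in\ZN$ by
\begin{equation}\label{eq:X}
X_{i,k}=\frac{\partial}{\partial u_{i,k}}\quad(k\ge s),\qquad X_{i,k-1}=[X_{i,k},D]\quad(k\in\ZN).
\end{equation}
The two rules agree for $k>s$. The fields do not change if $s$ is increased, or if $z$ is replaced by other state coordinates from $\Og$, because this is clear for large $k$. Downward induction shows that $X_{i,k}u_{j,l}$ equals $1$ for $(i,k)=(j,l)$ and $0$ otherwise. A field that annihilates all $u_{j,l}$ is called a \emph{state field}. Thus $X_{i,-1}$ and all brackets $[X_{i,k},X_{j,l}]$ are state fields.

\begin{lemma}\label{lem:slide}
Fix $i,j$ and write $B_{k,l}=[X_{i,k},X_{j,l}]$. Then $B_{k,l}=0$ for $k+l\ge2s$. If $B_{k,l}=0$ whenever $k+l=b$, then $B_{k,b-1-k}=(-1)^kB_{0,b-1}$ for all $k$. If in addition $i=j$ and $b$ is odd, these fields vanish too.
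\end{lemma}

\begin{IEEEproof}
The Jacobi identity gives $[B_{k,l},D]=B_{k-1,l}+B_{k,l-1}$. Since $B_{k,l}=0$ for $k,l\ge s$, downward induction on $k\le s$ shows that $B_{k,l}=0$ for $l\ge2s-k$. The case $l\le s$ is symmetric. The same identity proves the second claim. The last claim follows from $B_{k,k}=0$ for $i=j$ and $k=(b-1)/2$.
\end{IEEEproof}

A germ $\psi\in\Og$ is \emph{null} if $(P\psi)(0)=0$ for every finite product $P$ of the operators $D$ and $X_{i,k}$, including the empty product. The null germs form an ideal that is stable under these operators. A state field $B$ is \emph{invisible} if all components of $BD^qh$ are null for every $q\ge0$.

\begin{definition}\label{def:ab}
The number $a_i$ is the least integer $a\ge0$ such that $X_{i,k}h$ is null for all $k>a$. The number $b_{ij}$ is the least integer $b\ge0$ such that $[X_{i,k},X_{j,l}]$ is invisible whenever $k+l\ge b$. Input $i$ is \emph{active} if $X_{i,k}h$ is not null for some $k\in\ZN$.
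\end{definition}

Thus $a_i\le s$ and $b_{ij}\le2s$. These numbers depend only on the values $(Ph)(0)$. Two explicit systems with the same values are called \emph{equivalent}. A system is \emph{minimal} if it has no non-zero null germ and no non-zero invisible state field. The next two lemmas adapt classical realization theory \cite{Nagano,HK,WS} and are proved in the Appendix.

\begin{lemma}\label{lem:null}
Let $f$ and $\psi$ be analytic on an open neighborhood $W$ of the origin.
\begin{enumerate}
\item If $\psi$ is null, it vanishes along the trajectory of every test input for as long as that trajectory stays in $W$.
\item If $\psi$ is not null, then for all $K\in\NN$ and $r>0$ there are a computable test input $u^0$ with $\|u^0\|_K<r$ and a dyadic time $\tau_0\in(0,r)$ such that $\psi\neq0$ at the point reached at time $\tau_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:minimal}
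Every explicit system is equivalent to a minimal one whose state dimension is no larger. If the given system is (polynomially) effective, the minimal one can be chosen so as well.
\end{lemma}

\begin{remark}\label{rem:equiv}
Apply Lemma~\ref{lem:null} to the difference of the outputs of two systems driven by the same input. It shows that equivalent systems have equal outputs for as long as both trajectories exist, even if the input derivatives are large. Conversely, systems with equal outputs for small test inputs are equivalent.

Suppose that a system equivalent to \eqref{eq:ODE} has a trajectory on $\TT$ for a test input $u$, and that $T$, $\|u\|_\infty$ and $\|y-h(x_0)\|_\infty$ are small. Then \eqref{eq:DAE} has a solution on $\TT$ with this output. Indeed, existence is either assumed in (A3), or $x=y$ stays in a compact subset of $\Omega$.
\end{remark}

From now on we work with an effective minimal system. It satisfies
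\begin{equation}\label{eq:bounds}
X_{i,l}h=0\quad(l>a_i),\qquad [X_{i,k},X_{j,l}]=0\quad(k+l\ge b_{ij}).
\end{equation}
By Lemma~\ref{lem:slide}, every $b_{ii}$ is even, and
\begin{equation}\label{eq:top}
[X_{i,k},X_{j,l}]\ne0\qquad\text{whenever } k+l+1=b_{ij}\ge1 .
\end{equation}

\subsection{Canonical form}

Let $k=(k_1,\dots,k_m)$ be a vector of non-negative integers. State coordinates $\zeta$ are \emph{$k$-adapted} if $X_{i,l}\zeta=0$ for all $l\ge k_i$. We then write $v_i=u_{i,k_i}$ and $w=(u_{i,l})_{l<k_i}$, and we denote $D\zeta$ and $h$, expressed in the new coordinates, by $g$ and $H$. The construction in the next lemma is that of \cite{DR}.

\begin{lemma}\label{lem:adapted}
Let an explicit system satisfy \eqref{eq:bounds}, and let $k_i+k_j\ge b_{ij}$ for all $i,j$. Then $k$-adapted coordinates exist, and they can be chosen (polynomially) effective if the system is. In any such coordinates, $X_{i,l}=\partial/\partial u_{i,l}$ for $l\ge k_i$, the map $g$ depends only on $(\zeta,w,v)$, and
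\begin{equation}\label{eq:Hessian}
\frac{\partial g}{\partial v_j}=X_{j,k_j-1}\zeta,\qquad
\frac{\partial^2g}{\partial v_i\,\partial v_j}=[X_{i,k_i},X_{j,k_j-1}]\,\zeta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The fields $X_{i,l}$ with $l\ge k_i$ commute. Choose $L\ge s$ so large that their coefficients involve only variables of order at most $L$. From a given point, follow each $X_{i,l}$, $k_i\le l\le L$, for time $-u_{i,l}$, and let $\zeta$ be the $z$-coordinate of the endpoint. Then $\zeta$ is constant along all $X_{i,l}$ with $l\ge k_i$, and it equals $z$ where these $u_{i,l}$ vanish. This proves existence.

For $l\ge k_i$, the field $X_{i,l}$ acts on the new coordinates as $\partial/\partial u_{i,l}$. Moreover, \eqref{eq:X} gives $X_{i,l}D\zeta=X_{i,l-1}\zeta$, which is zero for $l>k_i$. Taking $l=k_i$ and differentiating once more gives \eqref{eq:Hessian}.
\end{IEEEproof}

Now let $\rho(\gamma)>0$. We round each exponent to the \emph{nearest} integer,
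\begin{equation}\label{eq:round}
\gamma_i=k_i+e_i,\qquad -\tfrac12<e_i\le\tfrac12,\qquad R=\{i: e_i\le0\},\qquad v_+=(v_j)_{j\notin R}.
\end{equation}
Since $k_i+k_j\ge\gamma_i+\gamma_j-1>b_{ij}-1$, Lemma~\ref{lem:adapted} applies. Also $k_i\ge a_i$ for all $i$, and $k_i>a_i\ge0$ for $i\in R$. If $e_i+e_j\le0$, then $k_i+k_j-1\ge b_{ij}$, so the second derivative in \eqref{eq:Hessian} vanishes. The system therefore has the \emph{canonical form}
\begin{equation}\label{eq:canonical}
\zeta'=g_0(\zeta,w,v_+)+\sum_{i\in R}g_i\big(\zeta,w,(v_j)_{e_j>-e_i}\big)\,v_i,\qquad y=H(\zeta,w,v_+).
\end{equation}
It is analytic for $(\zeta,w,v_+)$ in a polydisc and for \emph{all} values of the $v_i$, $i\in R$. For inputs in $\U_\gamma$, these $v_i$ may be distributions. Each of them is multiplied only by functions that are smooth enough for \eqref{eq:Young}.

\subsection{Response to perturbations}

Fix a small smooth reference input $u^0$ with state $z^0$, and one component of the output. For $t\le\tau$, let $V(t,z;\tau)$ be that component at time $\tau$ when the system is started in $z$ at time $t$ and driven by $u^0$. For a state field $B$, put
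\[
\kappa_B(t,z;\tau)=\partial_zV(t,z;\tau)\cdot B,
\]
where $B$ is evaluated at $z$ and at the derivatives of $u^0$ at time $t$.

\begin{lemma}\label{lem:visible}
Let $B\ne0$ be a state field of a minimal system. There are an output component, an integer $q\ge0$, a number $\kappa_0\ne0$, and $u^0,\tau_0$ as in Lemma~\ref{lem:null}, such that
\begin{equation}\label{eq:kappa}
\kappa_B(t,z;\tau)=(\tau-t)^q\Big(\kappa_0+O\big(|t-\tau_0|+|\tau-\tau_0|+|z-z^0(\tau_0)|\big)\Big).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $q$ be least with $BD^qh\ne0$, and apply Lemma~\ref{lem:null} to a non-zero component of this germ. By Taylor's formula, $V$ equals $\sum_{l\le q}(\tau-t)^lD^lh/l!$ plus $(\tau-t)^{q+1}$ times a smooth function. Applying $B$ removes the terms with $l<q$.
\end{IEEEproof}

If input $i$ is varied in the direction of a scalar test input $\delta$, the first variation of the output is
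\begin{equation}\label{eq:variation}
\dot y(\tau)=\sum_{l=0}^{a_i}(X_{i,l}h)\,\delta^{(l)}(\tau)+\int_0^\tau\kappa_{X_{i,-1}}\big(t,z^0(t);\tau\big)\,\delta(t)\,\d t .
\end{equation}
To see this, let $\dot z$ be the variation of the state and put $\xi=\dot z-\sum_{l\ge0}\delta^{(l)}X_{i,l}z$. By \eqref{eq:X},
\[
\xi'=(\partial_zf)\,\xi+\delta\,X_{i,-1}z,\qquad \dot y=(\partial_zh)\,\xi+\sum_{l\ge0}\delta^{(l)}X_{i,l}h,
\]
and variation of constants gives \eqref{eq:variation}. Moreover, $X_{i,-1}D^qh=\sum_l\binom ql D^{q-l}X_{i,-1-l}h$. Hence, in a minimal system,
\begin{equation}\label{eq:memory}
X_{i,-1}=0\quad\Longleftrightarrow\quad X_{i,k}h=0\ \text{ for all }k<0 .
\end{equation}
In particular, an input that is not active does not affect the output.

\subsection{Examples}\label{sec:examples}

By Remark~\ref{rem:equiv}, the integers can be calculated in any explicit system with the same outputs.

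\emph{a) Linear DAEs.} Consider $Ex'=Ax+u$ with a regular pair $(E,A)$ of index $\iota\ge1$, and let $y=x$. All $X_{i,k}$ have constant coefficients, so $b_{ij}=0$. In the Weierstrass form the algebraic part of the solution is $-\sum_{k<\iota}N^k\widetilde u^{(k)}$ with $N^{\iota-1}\neq0$. Hence $\max_ia_i=\iota-1$, the order of smoothness that appears in \cite{BPPF}.

\emph{b) An equation of index one.} The following is a variant of an example in \cite{HLR}:
\[
x_1'=x_2x_3',\qquad x_2=u_1,\qquad x_3=u_2,\qquad y=x .
\]
With the state $z=x_1$ we have $X_{1,0}=\partial/\partial u_{1,0}$ and $X_{2,0}=\partial/\partial u_{2,0}+u_{1,0}\,\partial_z$. Thus $b_{12}=1$, all other integers are zero, and $\rho=\min\{\gamma_1,\gamma_2,\gamma_1+\gamma_2-1\}$.

\emph{c) A pendulum with a moving pivot.} Let $u$ be the height of the pivot. The DAE of index three
\[
p_1''=-\lambda p_1,\qquad p_2''=-1-\lambda(p_2-u),\qquad p_1^2+(p_2-u)^2=1
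\]
is started at rest in $(3/5,-4/5)$. Put $(p_1,p_2-u)=(\sin\theta,-\cos\theta)$ and $\omega=\theta'+u'\sin\theta$. Then
\[
\theta'=\omega-u'\sin\theta,\qquad \omega'=-\sin\theta+u'\cos\theta\,(\omega-u'\sin\theta).
\]
These coordinates are $1$-adapted, and the bracket in \eqref{eq:Hessian} is $-\sin(2\theta)\,\partial_\omega$. For $y=p_1$ it does not annihilate $Dh$ at the initial point. Therefore $a_1=0$, $b_{11}=2$, and $\rho=\min\{\gamma,2\gamma-2\}$. Every first variation \eqref{eq:variation} is bounded by $C\|\delta\|_\infty$, yet $\rho(1)=0$.

\section{Computable and Non-computable Solutions of Nonlinear DAEs}\label{sec:main}

The negative half of the criterion rests on perturbations that become arbitrarily small in the maximum norm while keeping a definite effect on the output. They are supplied by the following lemma, whose proof is given in Section~\ref{sec:proof}. Put $\eps_\nu=2^{-4^\nu}$, so that $\eps_{\nu+1}=\eps_\nu^4$.

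\begin{lemma}\label{lem:central}
Let $\gamma\in(0,\infty)^m$ be computable with $\rho(\gamma)\le0$. For arbitrarily small dyadic $T$ there are a component $Y$ of $y(T)$, constants $C$ and $\nu_0$, a computable test input $u^0$ with $\|u^0\|_\gamma\le1/2$, and a computable family of test inputs $\delta_{\nu,\sigma}$, $\nu\ge\nu_0$, $\sigma\in\NN$, with the following properties. For any set $\Lambda$ of integers $\nu\ge\nu_0$ and any map $\sigma:\Lambda\to\NN$, write
\[
u=u^0+\sum_{\nu\in\Lambda}\delta_{\nu,\sigma(\nu)},
\]
and let $u_{<\nu}$ be the corresponding sum over the indices below $\nu$.
\begin{enumerate}
\item $\delta_{\nu,\sigma}$ vanishes on $[0,T-2^{1-\nu}]$, $\|\delta_{\nu,\sigma}\|_\gamma\le C\eps_\nu$, and $\|\delta_{\nu,\sigma}\|_\infty\le C2^{-\sigma}\eps_\nu$.
\item The solution for $u$ exists on $[0,T)$, its output extends continuously to $T$, and $Y(u)=\lim_\nu Y(u_{<\nu})$. If $\Lambda$ is finite, the solution exists on $\TT$, and $Y(u)$ is computable uniformly from $\Lambda$ and $\sigma$.
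\item For $\nu\in\Lambda$ one has $\eps_\nu^{7/2}\le|Y(u_{<\nu+1})-Y(u_{<\nu})|\le C\eps_\nu$.
\end{enumerate}
\end{lemma}

\subsection{Solutions of the canonical form}

Write \eqref{eq:canonical} as $\zeta=\mathcal G(\zeta,u)$, where
\[
\mathcal G(\zeta,u)(t)=\int_0^tg_0\,\d\tau+\sum_{i\in R}\int_0^tg_i\,\d u_i^{(k_i-1)} .
\]
The complex inputs and the parameter $\lambda$ in the next lemma are needed in Section~\ref{sec:ext}.

\begin{lemma}\label{lem:holo}
Let $\rho(\gamma)>0$. For every sufficiently small $r>0$ and all sufficiently small $T$, the equation $\zeta=\lambda\,\mathcal G(\zeta,u)$ has a unique solution with $\|\zeta\|_{1/2}\le r$ for all complex $u\in\C_0^\gamma$ with $\|u\|_\gamma<r$ and all complex $|\lambda|<3$. This solution and $H(\zeta,w,v_+)\in\C(\TT)$ are bounded holomorphic functions of $(u,\lambda)$.
\end{lemma}

\begin{IEEEproof}
The components of $w$ belong to $\C^{1/2}$. For $j\notin R$ we have $v_j\in\C^{e_j}$, and for $i\in R$ we have $u_i^{(k_i-1)}\in\C^{1+e_i}$. All these norms are at most $C\|u\|_\gamma$. For $i\in R$, let $\beta_i$ be the minimum of $1/2$ and of all $e_j>-e_i$. Then $\beta_i+(1+e_i)>1$.

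Since $\C^{\beta_i}$ is a Banach algebra, the power series of $g_i$ defines a bounded holomorphic map from $\{\|\zeta\|_{1/2}<2r,\ \|u\|_\gamma<r\}$ into $\C^{\beta_i}$, if $r$ is small. The same holds for $g_0$ and $H$ with values in $\C(\TT)$. None of these bounds depends on $T$. By \eqref{eq:Young}, $\mathcal G$ is holomorphic on this set, and $\|\mathcal G\|_{1/2}\le CT^\mu$ for some $\mu>0$. For small $T$, Cauchy's estimate shows that $\lambda\mathcal G(\cdot,u)$ is a uniform contraction of the closed ball of radius $r$. Its fixed point is a uniform limit of holomorphic iterates.
\end{IEEEproof}

\subsection{The computability criterion}

\begin{theorem}\label{thm:main}
Let \eqref{eq:DAE} satisfy (A1)--(A3), and let $\gamma\in(0,\infty)^m$ be computable.
\begin{enumerate}
\item If $\rho(\gamma)>0$, then for every sufficiently small dyadic $T$ all test inputs in $\U_\gamma$ have solutions on $\TT$. The map $u\mapsto y$ has a unique extension $S$ to $\U_\gamma$ that is continuous in the maximum norm, and $S$ is Turing computable.
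\item If $\rho(\gamma)\le0$, then there are arbitrarily small dyadic $T$ for which both of the following hold.
\begin{enumerate}
\item There is a computable $u\in\U_\gamma$, smooth on $[0,T)$, such that \eqref{eq:DAE} has a unique smooth solution on $[0,T)$, its output extends continuously to $\TT$, and $y(T)$ is not computable.
\item There is a computable sequence of test inputs in $\U_\gamma$ for which the sequence of values $y(T)$ is not computable.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Choose $\gamma'$ with $\gamma_i'<\gamma_i$ for all $i$, so close to $\gamma$ that $\rho(\gamma')>0$ and that \eqref{eq:round} gives the same $k$ and $R$. Apply Lemma~\ref{lem:holo} to $\gamma'$ with $\lambda=1$, and put $S(u)=H(\zeta,w,v_+)$. By \eqref{eq:interp}, $\U_\gamma$ lies in the ball $\|u\|_{\gamma'}<r/2$ if $T$ is small. For a test input, $\zeta$ solves \eqref{eq:canonical} classically. Remark~\ref{rem:equiv} then shows that $S(u)$ is the output of \eqref{eq:DAE}.

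By Cauchy's estimate, $S$ is Lipschitz on that ball. Together with \eqref{eq:interp} this gives rational $C,\mu>0$ with
\begin{equation}\label{eq:modulus}
\|S(u)-S(\widetilde u)\|_\infty\le C\|u-\widetilde u\|_\infty^\mu,\qquad u,\widetilde u\in\U_\gamma .
\end{equation}
Let $u_\eta$ be the convolution of $u$ with a standard non-negative mollifier supported in $[\eta/2,\eta]$. It is a test input in $\U_\gamma$, and $\|u-u_\eta\|_\infty\le\eta^{\min\{1,\gamma_1,\dots,\gamma_m\}}$. This proves uniqueness of the extension. The derivatives of $u_\eta$ are computable from $u$ by differentiating the mollifier. Hence $S(u_\eta)$ is computable from $u$ by solving the ODE \eqref{eq:canonical}, and \eqref{eq:modulus} controls the error.

2) Let $\Lambda$ be a recursively enumerable, non-recursive set of integers $\nu\ge\nu_0$. Fix a recursive enumeration without repetitions, and let $\sigma(\nu)$ be the stage at which $\nu$ appears. Take $u$ from Lemma~\ref{lem:central}. We may increase $\nu_0$, so Property~1 gives $u\in\U_\gamma$. The sum is locally finite on $[0,T)$. The terms enumerated after stage $M$ have total maximum norm $O(2^{-M})$, so $u$ is computable. By Properties~2 and~3,
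\[
|Y(u)-Y(u_{<\nu})|\ \begin{cases}\ \ge\eps_\nu^{7/2}-2C\eps_\nu^4,&\nu\in\Lambda,\\ \ \le2C\eps_\nu^4,&\nu\notin\Lambda .\end{cases}
\]
For large $\nu_0$ these alternatives are separated by a computable gap.

Suppose that $Y(u)$ is computable and that membership in $\Lambda$ has been decided below $\nu$. Running the enumeration gives the stages of those members. We can then compute $Y(u_{<\nu})$ and decide whether $\nu\in\Lambda$. So $\Lambda$ is recursive, a contradiction. This proves (a).

For (b), let the $\nu$th input be $u^0+\delta_{\nu_0,\sigma(\nu)}$ if $\nu\in\Lambda$, and $u^0$ otherwise. This sequence is computable by Property~1. The $\nu$th value of $Y$ differs from $Y(u^0)$ by at least $\eps_{\nu_0}^{7/2}$ in the first case, and by zero in the second. Computing these values would decide $\Lambda$.
\end{IEEEproof}

\subsection{Discussion}

Setting all exponents equal gives a single threshold.

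\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, let $\gamma_1=\dots=\gamma_m=\gamma$, and put $\gamma_*=\max_{i,j}\{a_i,\ b_{ij}/2\}$. Then part 1) holds for $\gamma>\gamma_*$ and part 2) for $0<\gamma\le\gamma_*$. The threshold $\gamma_*$ is a multiple of $1/2$, and it is an integer if $m=1$.
\end{corollary}

In the examples of Section~\ref{sec:examples} the thresholds are $\iota-1$, $1/2$ and $1$. In the last two, linearization predicts the threshold zero. For polynomial equations the entire polyhedron can be found by an algorithm.

\begin{proposition}
If $f$ and $h$ are polynomials with rational coefficients and $x_0$ is rational, then $a_i$ and $b_{ij}$ are computable from $(f,h,x_0)$.
\end{proposition}

\begin{IEEEproof}
The Appendix shows that invisibility of a bracket needs to be tested only for $q<n$. By \eqref{eq:top}, only the brackets $[X_{i,0},X_{j,l}]$ with $0\le l<2s$ are needed. It remains to decide whether a polynomial $\psi$ is null. Increase $s$ to cover its variables. Let $\mathcal I$ be the smallest polynomial ideal that contains $\psi$ and is stable under the fields $D_0,E_i$ in \eqref{eq:truncated}. Repeated differentiation and ideal membership tests compute $\mathcal I$, and they terminate by the Hilbert basis theorem. The null ideal is stable under $D_0,E_i$, and $\mathcal I\Og$ is stable under $D$ and all $X_{i,k}$. Hence $\psi$ is null exactly when the generators of $\mathcal I$ vanish at the initial point.
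\end{IEEEproof}

\section{Extensions: Order of Convergence and Complexity}\label{sec:ext}

In this section $\rho=\rho(\gamma)>0$, and $T$, $\gamma'$, $S$ are as in the proof of Theorem~\ref{thm:main}.

\subsection{The optimal order of convergence}

A \emph{sampling method} evaluates $u$ at $N$ points, chosen deterministically and possibly adaptively, and returns an arbitrary function of the results. Let $\mathrm{err}_N$ be the infimum, over all such methods, of the worst maximum-norm error in $S(u)$ for $u\in\U_\gamma$.

\begin{lemma}\label{lem:stable}
Let $a_i<\beta_i\le\gamma_i$ and $\beta_i+\gamma_j>b_{ij}$ for all $i,j$. Then
$\|S(u)-S(\widetilde u)\|_\infty\le C\|u-\widetilde u\|_\beta$ for all $u,\widetilde u\in\U_\gamma$.
\end{lemma}

The vector $\beta$ itself need not lie in the polyhedron.

\begin{IEEEproof}
By mollification and convexity, it suffices to bound the first variation at a test input $u\in\U_\gamma$ in the direction of a test input $\delta$. Regard \eqref{eq:canonical} and its variational equation as one explicit system with state $(\zeta,\dot\zeta)$, inputs $(u,\delta)$ and output $\dot H$. Here $\dot\psi$ denotes the differential of $\psi\in\Og$, a linear function of $\dot\zeta$ and the $\delta_{i,l}$. The fields \eqref{eq:X} of this system are $\widehat X_{i,l}$ for $u_i$ and $\check X_{i,l}$ for $\delta_i$, where
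\[
\widehat X\psi=X\psi,\quad \widehat X\dot\psi=(X\psi)^{\textstyle\cdot},\qquad \check X\psi=0,\quad \check X\dot\psi=X\psi .
\]
These formulas hold for large $l$ and are preserved by \eqref{eq:X}. They give
\[
[\widehat X,\widehat X']=[X,X']^{\wedge},\qquad [\widehat X,\check X']=[X,X']^{\vee},\qquad [\check X,\check X']=0 .
\]
So the enlarged system satisfies \eqref{eq:bounds} with $a_i$ for both $u_i$ and $\delta_i$, with $b_{ij}$ for the pairs $(u_i,u_j)$ and $(\delta_i,u_j)$, and with $0$ for the pairs $(\delta_i,\delta_j)$. For these integers, the quantity \eqref{eq:rho} is positive at $(\gamma,\beta)$.

Round $\beta_i$ to $l_i\le k_i$ as in \eqref{eq:round}, and put
\[
\xi=\dot\zeta-\sum_i\ \sum_{l_i\le l<k_i}\delta_{i,l}\,X_{i,l}\zeta .
\]
Then $\check X_{i,l}\xi=0$ for $l\ge l_i$. For $l'\ge k_j$, the expression $\widehat X_{j,l'}\xi$ is a combination of terms $[X_{j,l'},X_{i,l}]\zeta$, which vanish because $k_j+l_i\ge b_{ij}$. Thus $(\zeta,\xi)$ are adapted coordinates. The derivation of \eqref{eq:canonical} used only this fact and \eqref{eq:bounds}, so the enlarged system has the canonical form for $(\gamma,\beta)$.

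The expressions for $\xi'$ and $\dot H$ are linear in $\xi$ and the $\delta_{i,l}$. Their coefficients are polynomials in the input variables and in derivatives of $g$ and $H$. They are therefore analytic on the original polydisc, and no further restriction on $T$ arises. On any interval $I\subset\TT$, estimate \eqref{eq:Young} gives, as in Lemma~\ref{lem:holo},
\[
\|\xi\|_{\C^{1/2}(I)}\le|\xi(\min I)|+C|I|^\mu\big(\|\xi\|_{\C^{1/2}(I)}+\|\delta\|_\beta\big),
\]
with $C,\mu>0$ independent of $u$, $\delta$ and $I$. Cover $\TT$ by a fixed number of intervals with $C|I|^\mu\le1/2$. Since $\xi(0)=0$, we get $\|\xi\|_\infty\le C\|\delta\|_\beta$, and hence $\|\dot H\|_\infty\le C\|\delta\|_\beta$.
\end{IEEEproof}

\begin{theorem}\label{thm:order}
Assume (A1)--(A3) and $\rho=\rho(\gamma)>0$, and let all inputs be active. For every sufficiently small $T$ there is $c>0$, and for every $\eps>0$ there is $C_\eps$, such that
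\[
c\,N^{-\rho}\le\mathrm{err}_N\le C_\eps\,N^{-\rho+\eps}\qquad\text{for all }N\ge1 .
\]
\end{theorem}

\begin{IEEEproof}
\emph{Upper bound.} Sample at $N$ equidistant points and return $S(\widetilde u)$ for some $\widetilde u\in\U_\gamma$ with the same samples. Rolle's theorem gives $\|u_i-\widetilde u_i\|_\infty\le CN^{-\gamma_i}$. For $0<\eps<\rho$, put $\beta_i=\gamma_i-\rho+\eps$. Then \eqref{eq:interp} gives $\|u-\widetilde u\|_\beta\le CN^{-\rho+\eps}$, and Lemma~\ref{lem:stable} applies.

\emph{Lower bound.} It suffices to treat large $N$. Below we choose a test input $u^0$ with $\|u^0\|_\gamma\le1/2$, a time $\tau_0<T$ and a compact interval $J\subset(0,\tau_0)$, all independent of $N$. Let a method have worst error $E$, and run it on $u^0$. Divide $J$ into $2N$ cells of length $\eta$. At least $N$ cells are \emph{free}, meaning that their interiors contain no sample point.

Let $\delta$ and $\widetilde\delta$ be sums of bumps on free cells, bounded in $\C^\gamma$ as in Section~\ref{sec:notation}. For a fixed time $\tau$, put
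\[
\Theta(\theta,\widetilde\theta)=S(u^0+\theta\delta+\widetilde\theta\,\widetilde\delta)(\tau)-S(u^0)(\tau).
\]
On a fixed small real square, the method cannot distinguish these inputs, so $|\Theta|\le2E$. The $\C^{\gamma'}$ norms of $\delta$ and $\widetilde\delta$ are $O(\eta^\mu)$ for some $\mu>0$. Hence $\Theta$ is bounded and holomorphic on a bidisc of radius $c\eta^{-\mu}$. On the square, it differs from its Taylor polynomial of degree $L$ by $O(\eta^{\mu L})$. Fix $L\ge2$ with $\mu L>\rho$. Since all norms on polynomials of degree $L$ are equivalent, the first and second derivatives of $\Theta$ at zero are at most $CE+o(\eta^\rho)$. It remains to make one of them at least $c\eta^\rho$.

\emph{Case 1: $\rho=\gamma_i-a_i$ and $X_{i,a_i}h\ne0$.} By Lemma~\ref{lem:null}, choose $u^0$ and $J$ such that a component of $X_{i,a_i}h$ has no zero on $J$. Put one bump $\eta^{\gamma_i}\varphi$ into input $i$, and take $\tau$ where its $a_i$th derivative is largest in modulus. The term $l=a_i$ in \eqref{eq:variation} has size $\eta^\rho$, and the other terms are $O(\eta^{\rho+1})$.

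\emph{Case 2: $\rho=\gamma_i-a_i$ and $X_{i,a_i}h=0$.} Then $a_i=0$. Since input $i$ is active, $X_{i,-1}\ne0$ by \eqref{eq:memory}. By Lemma~\ref{lem:visible}, we can arrange that the kernel in \eqref{eq:variation} for $\tau=\tau_0$ has no zero on $J$. Non-negative bumps on all free cells give $|\dot y(\tau_0)|\ge c\eta^{\gamma_i}=c\eta^\rho$.

\emph{Case 3: $\rho=\gamma_i+\gamma_j-b_{ij}$.} Comparison with the other terms in \eqref{eq:rho} shows that $b_{ij}\ge1$ and $b_{ij}\ge(b_{ii}+b_{jj})/2$. Choose integers $k_i\ge b_{ii}/2$ and $k_j\ge b_{jj}/2$ with sum $b_{ij}$, and take the remaining entries of $k$ large. In $k$-adapted coordinates, $B=\partial^2g/\partial v_i\partial v_j$ is a non-zero state field by \eqref{eq:top} and \eqref{eq:Hessian}. Use Lemma~\ref{lem:visible} to make $\kappa(t)=\kappa_B(t,\zeta^0(t);\tau_0)$ non-zero on $J$.

Let $\varphi\neq0$ be a derivative of high order of a bump, and let $\Phi$ be the sum of the functions $\varphi((t-t_c)/\eta)$ over the free cells. Take $\delta$ in input $i$ and $\widetilde\delta$ in input $j$, supported in these cells, with
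\[
\delta^{(k_i)}=\eta^{\gamma_i-k_i}\Phi,\qquad \widetilde\delta^{(k_j)}=\eta^{\gamma_j-k_j}\Phi .
\]
The primitive of $\Phi$ is $O(\eta)$. So the lower derivatives of $\delta$ are $O(\eta^{\gamma_i-k_i+1})$, and after an integration by parts so is the first variation of $\zeta$ that $\delta$ causes. The analogous bounds hold for $\widetilde\delta$. The mixed second variation $Z$ of $\zeta$ therefore satisfies
\[
Z'=(\partial_\zeta g)Z+\eta^\rho B\,\Phi^2+O(\eta^{\rho+1}).
\]
For $\tau=\tau_0$, the mixed derivative of $\Theta$ is thus $\eta^\rho\int_J\kappa\,\Phi^2\,\d t+O(\eta^{\rho+1})$. The integral is bounded away from zero.
\end{IEEEproof}

For the position of the pendulum, the optimal order is thus $2\gamma-2$ for $1<\gamma\le2$, and $\gamma$ for $\gamma\ge2$.

\subsection{A complexity dichotomy}

We call \eqref{eq:DAE} \emph{memoryless} if $X_{i,k}h$ is null for all $i$ and all $k<0$.

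\begin{theorem}\label{thm:complexity}
Assume (A1)--(A3) with polynomially effective germs. Let $\rho(\gamma)>0$, and let $T$ be a sufficiently small dyadic number.
\begin{enumerate}
\item For every polynomial-time computable $u\in\U_\gamma$, the output $S(u)$ is computable in polynomial time with a $\sharpP$ oracle.
\item If \eqref{eq:DAE} is memoryless, the oracle is not needed.
\item Otherwise there is a polynomial-time computable $u\in\U_\gamma\cap\C^\infty$ for which $S(u)$ is $\sharpP$-hard.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Let the required precision be $2^{-M}$. Put $\widetilde u(t)=\sum_lu(l\eta)Q(t/\eta-l)$, where $Q$ is a cardinal B-spline of fixed high order supported in $[0,\infty)$. Derivatives of $\widetilde u$ are sums of the same type, with difference quotients of $u$ as coefficients. Hence $\widetilde u\in\C_0^\gamma$, $\|\widetilde u\|_\gamma\le C$, and $\|u-\widetilde u\|_\infty\le C\eta^\mu$ for some $\mu>0$. By \eqref{eq:interp} and Lemma~\ref{lem:holo}, a mesh $\eta=2^{-O(M)}$ gives $\|S(u)-S(\widetilde u)\|_\infty\le2^{-M-1}$. The derivatives of $\widetilde u$ in \eqref{eq:canonical} can be evaluated in polynomial time. Their values and Lipschitz constants are $2^{O(M)}$.

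Expand the solution of $\zeta=\lambda\mathcal G(\zeta,\widetilde u)$ as $\sum_l\lambda^lZ_l$. Lemma~\ref{lem:holo} gives $\|Z_l\|_\infty\le C2^{-l}$, so $O(M)$ terms suffice at $\lambda=1$. Let $G_t=g\cdot\partial_\zeta$, with the input variables set to the derivatives of $\widetilde u$ at time $t$. Iterating the chain rule gives the chronological expansion \cite{AG}
\[
Z_l(t)=\int_{0<t_1<\dots<t_l<t}\big(G_{t_1}\cdots G_{t_l}\,\mathrm{id}\big)(0)\ \d t_1\cdots\d t_l .
\]
The integrand is computed in polynomial time by arithmetic on power series of degree $l$ in a fixed number of variables. By Cauchy's estimates, its size and Lipschitz constant are at most $2^{\mathrm{poly}(M)}$. A Riemann sum with $2^{\mathrm{poly}(M)}$ terms is therefore accurate enough. After rounding and scaling, its terms are polynomial-time computable integers, and such a sum is a difference of two $\sharpP$ values. Evaluating $H$ completes the computation.

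2) By \eqref{eq:memory}, all $X_{i,-1}$ vanish in the minimal system. Then \eqref{eq:top} forces $b_{ij}=0$, so $0$-adapted coordinates exist. By \eqref{eq:Hessian}, $g$ does not depend on the input. Hence $\zeta$ is a fixed polynomial-time computable function, and $y=H(\zeta,(u_i^{(l)})_{l\le a_i})$. For small $T$ this holds for test inputs in $\U_\gamma$ by Remark~\ref{rem:equiv}, and on all of $\U_\gamma$ by continuity. Since $a_i<\gamma_i$, difference quotients with step $2^{-O(M)}$ give the required derivatives in polynomial time.

3) Here $B=X_{i,-1}\ne0$ for some $i$. Apply Lemma~\ref{lem:visible} to \eqref{eq:canonical}. The condition $BD^qh\ne0$ at time $\tau_0<T$ is open in $\C^K$ for large $K$. We may therefore replace $u^0$ by a rational polynomial that vanishes to high order at $0$. Its output $y^0$ and the constant $\kappa_0$ in \eqref{eq:kappa} are then polynomial-time computable.

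Let $\chi(\omega)$ be a $\sharpP$-complete function. It counts witnesses $c\in\{0,\dots,2^p-1\}$ for a word $\omega$ of length $\nu$, where $p=p(\nu)\ge\nu$ is a strictly increasing polynomial. Identify $\omega$ with an integer below $2^\nu$, and put
\[
\ell=2^{-4p},\qquad\eta=2^{-7p},\qquad A_\nu=2^{-(4q+9)\nu p},\qquad t_\omega=\tau_0+2^{-2p}+(2q+4)(\omega+1)\ell .
\]
Let $\varphi\ge0$ be a smooth polynomial-time computable bump in $(0,1)$ with integral one. For all sufficiently long words $\omega$ and all their witnesses $c$, add to $u_i^0$ the function
\begin{equation}\label{eq:group}
A_\nu\sum_{l=0}^{q+1}(-1)^l\binom{q+1}{l}\,\varphi\Big(\frac{t-t_\omega-(2l-1)\ell}{\eta}-c\Big).
\end{equation}
All these bumps have disjoint supports. Those for length $\nu$ lie in $[\tau_0+2^{-2p},\tau_0+2^{1-2p}]$, so longer words come earlier. For each fixed $K$ and large $\nu$, the part belonging to length $\nu$ has $\C^K$ norm at most $A_\nu^{3/4}$. Thus the resulting input $u$ is smooth and lies in $\U_\gamma$. It is polynomial-time computable: for precision $2^{-M}$, one ignores lengths above $M$, locates at most one bump, and checks one witness.

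Consider $y(t_\omega)-y^0(t_\omega)$ in units of $\kappa_0A_\nu\eta\ell^q$. Shorter words act after $t_\omega$ and have no effect. For the remaining perturbation, Lemma~\ref{lem:holo} bounds the difference from the first variation by $O(A_\nu^{3/2})$, which is $O(2^{-2p})$ units. Only the integral in \eqref{eq:variation} contributes, because the perturbation vanishes near $t_\omega$. It has three parts.
\begin{itemize}
\item Longer words contribute $O(A_{\nu+1})$, which is $O(2^{-2p})$ units.
\item For an earlier word of length $\nu$, each function \eqref{eq:group} produces a difference of order $q+1$ of the smooth kernel, and so contributes $O(A_\nu\eta\ell^{q+1})$. There are at most $2^{2p}$ such functions, giving $O(2^{-2p})$ units in total.
\item For $\omega$ itself, only the terms $l=0$ precede $t_\omega$. By \eqref{eq:kappa}, each contributes $1+O(2^{-2p})$ units.
\end{itemize}
The total is $\chi(\omega)+O(2^{-p})$ units. For long words, polynomially many digits of $y(t_\omega)$ therefore determine $\chi(\omega)$.
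\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:central}}\label{sec:proof}

Put $c_i=\max\{a_i,b_{ii}/2\}$, which is an integer. Since $\rho(\gamma)\le0$, one of the following cases occurs.
\begin{itemize}
\item[(I)] $\gamma_i\le c_i=a_i$ for some $i$. Put $k_i=a_i$.
\item[(II)] $\gamma_i\le c_i=b_{ii}/2$ for some $i$. Put $j=i$, $k_i=b_{ii}/2$ and $e=0$.
\item[(III)] $\gamma_l>c_l$ for all $l$, and $\gamma_i+\gamma_j\le b_{ij}$ for some $i\ne j$. Put $k_j=\lfloor\gamma_j\rfloor\ge c_j$, $e=\gamma_j-k_j$ and $k_i=b_{ij}-k_j$. Then $k_i-e\ge\gamma_i>c_i$.
\end{itemize}
In every case $k_i\ge1$. Take the remaining entries of $k$ large, and use effective $k$-adapted coordinates. Then $g$ and $H$ depend only on $(\zeta,w,v)$. In case (III), $g$ is affine in $v_i$ and $H$ is independent of $v_i$, so the system extends to all real $v_i$.

All trajectories constructed below stay close to a small reference trajectory, except in this one variable. Remark~\ref{rem:equiv} therefore transfers them to \eqref{eq:DAE} on each interval on which the input agrees with a test input. For finite $\Lambda$, the number $Y(u)$ is computed by solving the effective ODE $\zeta'=g$. Throughout, $\nu_0$ is sufficiently large, and constants do not depend on $\nu$, $\sigma$ or $\Lambda$.

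\subsection{The output contains a derivative: case (I)}

Here $\partial H/\partial v_i=X_{i,a_i}h\ne0$. By Lemma~\ref{lem:null}, choose $u^0$ and $T=\tau_0$ such that a component of this derivative is non-zero at time $T$. Let $Y$ be that component of the output. Let $\varphi$ be a smooth computable function supported in $[-1,1]$ and equal to $t^{k_i}/k_i!$ near $0$. In input $i$, put
\[
\delta_{\nu,\sigma}(t)=\eps_\nu\,\eta^{k_i}\varphi\big((t-T)/\eta\big),\qquad\eta=2^{-\nu-\sigma}.
\]
Property~1 holds. Since the sum defining $u$ converges in $\C^{k_i}$, the states and outputs converge uniformly, which gives Property~2.

Adding $\delta_{\nu,\sigma}$ increases $v_i(T)$ by $\eps_\nu$ and leaves $w(T)$ unchanged. By Gronwall's inequality it changes $\zeta(T)$ by $O(\eps_\nu\eta)$. All arguments of $H$ stay within $O(\eps_{\nu_0})$ of their reference values. So $Y$ changes by an amount between $c\eps_\nu$ and $C\eps_\nu$ in modulus, which gives Property~3.

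\subsection{Removing the large term: cases (II) and (III)}

By \eqref{eq:top} and \eqref{eq:Hessian}, the state field $B=\partial^2g/\partial v_i\partial v_j$ is non-zero. Choose $Y$, $u^0$, $T=\tau_0$ and $q$ by Lemma~\ref{lem:visible}. Only inputs $i$ and $j$ will be perturbed. From now on $w$, $v_i$, $v_j$ denote the \emph{deviations} from their reference values, so the coefficients depend smoothly on $t$. Taylor's formula gives
\[
g=G_0(t,\zeta,w,v_j)+v_i\,G_1(t,\zeta,w)+v_iv_j\,G_2(t,\zeta,w,v_j).
\]
In case (II), $G_0$ is independent of $v_j$ and $G_2(t,\zeta,0,0)=B/2$. In case (III), $G_2(t,\zeta,0,0)=B$.

Let $w_*$ be the component of $w$ with $w_*'=v_i$. Define $\Psi(t,\xi,w)$ by
\[
\partial\Psi/\partial w_*=G_1(t,\Psi,w),\qquad\Psi=\xi\ \text{ for }w_*=0,
\]
and substitute $\zeta=\Psi(t,\xi,w)$. This cancels the term $v_iG_1$. The time derivative of every other component of $w$ is a component of $w$ or, in case (III), equals $v_j$. The derivatives of $\Psi-\xi$ with respect to $t$, $\xi$ and these other components are $O(|w_*|)$. As long as $w$ and $v_j$ are small and $v_iv_j$ is bounded, we obtain
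\begin{equation}\label{eq:reduced}
\xi'=G_0(t,\xi,0,v_j)+v_iv_j\big(G_2(t,\xi,0,0)+O(|v_j|)\big)+O(|w|).
\end{equation}
This estimate requires no bound on $v_i$ alone.

\subsection{The resonant perturbations}

Choose an integer $L$ with $L(1-e)\ge1$ and $L\gamma_j\ge1$. Divide
\[
I_\nu=[T-2^{1-\nu},\,T-2^{-\nu}]
\]
into cells of length $\eta=2^{-L(4^{\nu+1}+\sigma)}$. Let $\varphi\ne0$ be a derivative of order greater than $\max\{k_i,k_j\}$ of a smooth computable bump in $(0,1)$. Let $\Phi$ be the sum of the functions $\varphi((t-t_c)/\eta)$ over all cells. Define $\delta_{\nu,\sigma}$, supported in $I_\nu$, by
\[
v_i=\eps_\nu\Phi\quad\text{in case (II)},\qquad\qquad
v_i=\eps_\nu\eta^{-e}\Phi,\quad v_j=\eps_\nu^2\eta^{e}\Phi\quad\text{in case (III)}.
\]
This family is computable because $e$ is. The bumps in input $i$ have height of order $\eps_\nu\eta^{k_i-e}$, where $k_i-e\ge\gamma_i$. In case (III), those in input $j$ have height of order $\eps_\nu^2\eta^{\gamma_j}$. Property~1 follows. Furthermore, $|w|\le C\eta^{1-e}\le C\eps_\nu^4$ on $I_\nu$.

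By \eqref{eq:reduced}, $\xi'$ differs from the reference field $G_0(t,\xi,0,0)$ by $O(\eps_\nu)$ on $I_\nu$. Gronwall's inequality keeps $\xi$ within $O(\eps_{\nu_0})$ of the reference state, so \eqref{eq:reduced} remains valid up to time $T$. In particular, $\xi$ is Lipschitz, with a constant independent of all choices. Since $w$ and $v_j$ tend to zero as $t\to T$, the output has a limit there.

At the endpoints of $I_\nu$ we have $\xi=\zeta$, and $Y(u_{<\nu})=V(t,\xi(t);T)$ at the left endpoint. Letting $\nu\to\infty$ proves Property~2. The function $V$ is constant along reference trajectories. Hence, for $\nu\in\Lambda$,
\[
Y(u_{<\nu+1})-Y(u_{<\nu})=\int_{I_\nu}\partial_\xi V\cdot\big(\xi'-G_0(t,\xi,0,0)\big)\,\d t .
\]
This is $O(\eps_\nu)$, which is the upper bound in Property~3.

In case (III), expand $G_0$ in $v_j$. The linear term is $v_j$ times a Lipschitz function of $t$. Since $v_j$ has mean zero on each cell, its integral is $O(\eta)$. The remainder is $O(v_j^2)=O(\eps_\nu^4)$. In case (II) these terms are absent. The difference of the two values of $Y$ therefore equals
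\[
\tfrac12\eps_\nu^2\int_{I_\nu}\kappa_B\,\Phi^2\,\d t+O(\eps_\nu^3)\quad\text{in case (II)},\qquad
\eps_\nu^3\int_{I_\nu}\kappa_B\,\Phi^2\,\d t+O(\eps_\nu^4)\quad\text{in case (III)},
\]
where $\kappa_B=\kappa_B(t,\xi(t);T)$. By \eqref{eq:kappa}, this kernel has constant sign on $I_\nu$, and the integral has modulus at least $c\,2^{-\nu(q+1)}$. Since $\eps_\nu$ decreases doubly exponentially, both expressions exceed $\eps_\nu^{7/2}$ in modulus for $\nu\ge\nu_0$. This completes the proof. \hfill\IEEEQED

\section{Conclusions}

For DAEs satisfying (A1)--(A3), one piecewise linear function $\rho$ of the input smoothness governs simulation on short time intervals. Its sign decides Turing computability, and its positive values are the optimal orders of deterministic sampling methods when all inputs are active. The terms $\gamma_i-a_i$ account for the differentiation mechanism of the linear theory. The terms $\gamma_i+\gamma_j-b_{ij}$ account for quadratic resonance, and no third mechanism exists. For polynomial-time data and $\rho>0$, every such equation is either solvable in polynomial time or exactly as hard as integration. The results make no claim about long time intervals or about singular points at which no underlying ODE exists. We have also not determined when the $\eps$ in Theorem~\ref{thm:order} can be removed.

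\appendix

Both proofs use the fields
\begin{equation}\label{eq:truncated}
D_0=D-\sum_i\sum_{k\ge s}u_{i,k+1}X_{i,k},\qquad E_i=X_{i,s}.
\end{equation}
They act on the finite-dimensional space of $z$ and the $u_{i,k}$, $k\le s$. Trajectories in that space are integral curves of $D_0+\sum_iu_i^{(s+1)}E_i$. On each germ the sum in \eqref{eq:truncated} is finite, so $D_0$ and $E_i$ preserve the null ideal.

\subsection{Proof of Lemma~\ref{lem:null}}

1) Increase $s$ to cover the variables of $\psi$. Let $Z\subset W$ be the set on which all iterated derivatives of $\psi$ along $D_0,E_1,\dots,E_m$ vanish. It is closed in $W$ and contains the origin. By analyticity it is invariant under the flow of $D_0+\sum_ic_iE_i$ for constant $c_i$. Approximating $u^{(s+1)}$ by step functions proves the claim.

2) We may increase $K$ and decrease $r$. So let $K\ge s$ cover the variables of $\psi$, and let all test inputs with $\|u\|_K<r$ have trajectories in $W$ on $[0,r]$. Let $\mathcal R$ be the set of points, with all input derivatives included, that they reach at times in $(0,r)$. Let $\mathcal J$ be the set of germs that vanish on $\mathcal R$ near the origin. Differentiation in time shows that $D\mathcal J\subset\mathcal J$.

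Let $k>K$, and consider a point of $\mathcal R$ reached at time $\tau$. Add to $u_i$ the function $\theta(t-\tau)^k\varphi((t-\tau)/\eta)/k!$, where $\varphi$ is a cutoff equal to one near zero. Among the input derivatives at $\tau$, this changes only the $k$th, and changes it by $\theta$. As $\eta\to0$, the change in $\C^K$, and hence in the state, tends to zero. Thus every germ in $\mathcal J$ still vanishes after a small displacement of $u_{i,k}$. This gives $X_{i,k}\mathcal J\subset\mathcal J$ for $k>K$, and by \eqref{eq:X} for all $k$.

The origin lies in the closure of $\mathcal R$, so all germs in $\mathcal J$ are null. A germ that is not null is therefore non-zero somewhere on $\mathcal R$. By continuity, the time can be chosen dyadic and the test input computable.

\subsection{Proof of Lemma~\ref{lem:minimal}}

\emph{Construction.} By Nagano's theorem \cite{Nagano}, the Lie algebra generated by the analytic fields $D_0,E_i$ has an analytic integral manifold $\mathcal M$ through the origin. Compositions of flows of finitely many brackets parametrize it locally.

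Take $h$ and all $u_{i,k}$, $k\le s$, as outputs, and consider their iterated derivatives along $D_0,E_i$. By analyticity, the flows preserve the span of the differentials of these functions. The flows act transitively on $\mathcal M$, so this span has constant rank there. Choose finitely many of the functions whose differentials on $\mathcal M$ form a basis at the origin. They define a submersion through which all the functions factor. Thus $D_0$, $E_i$ and the outputs descend to its image. On the image, the brackets of $D_0,E_i$ span the tangent space at the origin, and the differentials of the iterated derivatives of the outputs span the cotangent space. These are the two rank conditions of \cite{HK}.

The fields $E_i,[E_i,D_0],[[E_i,D_0],D_0],\dots$ are dual to $u_{i,s},u_{i,s-1},\dots,u_{i,0}$. So the $u_{i,k}$, $k\le s$, are independent on the image. Since the $E_i$ commute, these functions can be completed to coordinates by functions $\widetilde z$ with $E_i\widetilde z=0$. The result is an explicit system with state $\widetilde z$ of dimension at most $n$. Restriction and projection respect $D$ and the $X_{i,k}$, so it is equivalent to the given system. The construction uses finitely many of the operations listed in Section~\ref{sec:comp}, and hence preserves (polynomial) effectivity.

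\emph{No null germs.} The null ideal of the new system is stable under $D_0$, $E_i$, all $\partial/\partial u_{i,k}$ with $k>s$, their brackets, and $\Og$-linear combinations of these. By the first rank condition it is stable under every coordinate derivative. All Taylor coefficients of a null germ therefore vanish.

\emph{No invisible fields.} Let $\Delta$ be the space, over the fraction field of $\Og$, of state fields that annihilate all $D^qh$. Then $[\Delta,D]\subset\Delta$. A basis of $\Delta$ involves only finitely many variables, so $[\Delta,X_{i,k}]\subset\Delta$ for large $k$. By \eqref{eq:X} and the Jacobi identity, this holds for all $k$. The algebra of germs annihilated by $\Delta$ is consequently stable under $D$ and all $X_{i,k}$. It contains $h$ and all $u_{i,k}$, so it is also stable under $D_0$ and $E_i$. The second rank condition gives $\Delta=0$.

Finally, let $\Delta_q$ be the space of state fields that annihilate $D^lh$ for all $l<q$. If $\Delta_q=\Delta_{q+1}$ and $B\in\Delta_{q+1}$, then $[B,D]\in\Delta_q=\Delta_{q+1}$, and so $B\in\Delta_{q+2}$. The dimensions therefore decrease strictly until they reach $\dim\Delta=0$. Hence $\Delta_n=0$, and invisibility needs to be tested only for $q<n$.

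\end{document}
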